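# Subsampling May Look at the Data: What Data-Dependent Batch Sizes Cost in Differentially Private Stochastic Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private stochastic gradient descent (DP-SGD) when the subsampling rates are computed from the private dataset without any privacy protection. Räisä, Jälkö and Honkela (2024) showed that in long runs the required effective noise does not depend on a fixed, public rate. We ask whether the rate needs to be public at all. We prove that a long run with stable rates and inverse-probability weights leaks only through the mean and the total covariance of the gradient estimate. This gives the exact asymptotic cost of data dependence. If the standard deviations of the weights have $\ell_2$-sensitivity $h$, the worst-case effective noise variance on large datasets is multiplied by $1+h^2/2$. Over $T$ iterations, one record may also rewrite the rates of $o(\sqrt T)$ others at no cost, and this threshold is sharp. The main tool is a Gaussian approximation to the score of the subsampled Gaussian mechanism whose error does not depend on the dimension.

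## 1 Introduction

The standard analysis of DP-SGD (Abadi et al., 2016) assumes that every record enters the batch with the same public probability $q$. Outside of private learning, this probability often depends on the data. Importance sampling normalises scores over the dataset, hard example mining ranks records against each other, and duplicated records are sampled less often. With such rules, one record changes how the others are sampled, and the standard analysis fails.

Räisä, Jälkö and Honkela (2024) split the variance of the unbiased DP-SGD gradient into subsampling variance and effective noise variance. They proved that as the number of iterations $T$ grows, the effective noise needed at rate $q$ approaches the noise $\sigma_{\rm full}$ needed without subsampling. Their proof shows more: on a single record, the output distribution itself forgets $q$. This suggests the question we answer. *If the output forgets the subsampling rate, can the rate be chosen by looking at the data?*

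On a realistic dataset, the output does not forget the rate, because the subsampling variance of many records is visible. However, the same variance also helps to hide changes in the rates. We determine the balance between these effects, making the following contributions:

1. In Section 4, we show that the score of one iteration is close to the score of a Gaussian with the same mean and total covariance. The bound is non-asymptotic and dimension-free.
2. In Section 5, we deduce the limiting privacy curve for a pair of neighbouring datasets. It is determined by the changes in the mean and the covariance, both measured relative to the total covariance.
3. In Section 6, we find the optimal effective noise, including the constant, for two classes of samplers. If the weights' standard deviations have $\ell_2$-sensitivity $h$, or their variances have $\ell_1$-sensitivity $s$, the respective answers are
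$$
\sigma^2\sim\Big(1+\frac{h^2}{2}\Big)\sigma_{\rm full}^2
\qquad\text{and}\qquad
\sigma^2\sim\frac{1+\sqrt{1+2s^2/\sigma_{\rm full}^2}}{2}\,\sigma_{\rm full}^2 .
$$
In particular, natural versions of all three rules above are asymptotically free.

### 1.1 Related Work

Data-dependent sampling is known to be dangerous. Bun et al. (2022) show that it can degrade the privacy of a generic mechanism, and Debenedetti et al. (2024) break the guarantee of DP-SGD through deduplication. Hu et al. (2024) bound the cost of non-private pre-processing in terms of how far it moves the dataset. These works do not exploit unbiasedness, which cancels the first-order leak in our setting.

Private importance sampling has mostly avoided unprotected dependence between records. Wei et al. (2022) privatise the normalising constants, and Fay et al. (2025) use rates that depend on the sampled record itself. Dong and Özgür (2026) expand the privacy loss at high noise in terms of the mean and covariance of a record's participation pattern, but their samplers are data-independent.

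Subsampling noise has been modelled as Gaussian to study its privacy benefit (Hyland and Tople, 2019; Leemann et al., 2023). Our score bound justifies such a model for fixed datasets, in any dimension, when some Gaussian noise is also added. It is related to central limit theorems for Fisher information (Johnson and Barron, 2004), which concern a fixed dimension.

Our composition step is the classical argument of Le Cam, in martingale form. Related limit theorems for privacy are given by Sommer et al. (2019), Dong et al. (2022) and Tran et al. (2026).

## 2 Background

### 2.1 Differential Privacy

We use the add/remove neighbourhood. Write $H_\alpha(P,Q)=\int(\mathrm dP-\alpha\,\mathrm dQ)_+$. A mechanism is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}(P,Q)\le\delta$ whenever $P$ and $Q$ are its output distributions on neighbouring datasets. Post-processing cannot increase $H_\alpha$.

Let $\delta_\mu(\epsilon)=H_{e^\epsilon}(\mathcal N(\mu,1),\mathcal N(0,1))$, which is continuous and strictly increasing in $\mu$. If $\delta_\mu(\epsilon)=\delta$, then $T$ full-batch iterations with sensitivity 1 need noise with standard deviation exactly $\sigma_{\rm full}=\sqrt T/\mu$ (Dong et al., 2022).

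### 2.2 Hellinger Distance and Composition

Let $P$ and $Q$ be distributions of $(Y_1,\dots,Y_T)$ with positive conditional densities $p_t$ and $p_t'$. Let $\omega_t=\sqrt{p_t/p_t'}\,(Y_t)-1$, and let $\mathbb E_t$ be the expectation under $Q$ given the history $Y_{<t}$. Then $\mathbb E_t\omega_t^2=\|\sqrt{p_t}-\sqrt{p'_t}\|_2^2$ is the squared Hellinger distance of iteration $t$.

All limits in this paper are as $T\to\infty$, uniformly over iterations and histories. The letters $c$ and $C$ denote positive absolute constants.

**Lemma 2.1.** *Let $\mu>0$, and suppose that $T\,\mathbb E_t[\omega_t^2\mathbf 1\{|\omega_t|>\eta\}]\to0$ for every $\eta>0$.*

1. *If $4T\,\mathbb E_t\omega_t^2\le\mu^2+o(1)$, then $\limsup H_{e^\epsilon}(P,Q)\le\delta_\mu(\epsilon)$.*
2. *If $4T\,\mathbb E_t\omega_t^2\to\mu^2$, then $H_{e^\epsilon}(P,Q)\to\delta_\mu(\epsilon)$.*

*Proof.* This follows from the martingale central limit theorem. See Appendix A.1. ∎

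## 3 Variance Decomposition with Data-Dependent Rates

Datasets consist of at most $n$ labelled records, where $n\ge2$. In each iteration, record $i$ has a clipped gradient $g_i\in\mathbb R^d$ with $\|g_i\|\le1$. As usual in privacy accounting, $g_i$ can be any function of the record and the history.

**Definition 3.1.** A *sampler with minimum rate $q$* assigns to each record a rate $q_i\in[q,1]$, as a function of the history and the whole dataset. The iteration releases
$$
\tilde G=\sum_i\frac{B_i}{q_i}\,g_i+\sigma Z, \tag{1}
$$
where $B_i\sim\mathrm{Bernoulli}(q_i)$ and $Z\sim\mathcal N(0,I_d)$ are independent.

Here $\sigma$ is the *effective* noise, and it is public. The rates and the batch are not released. When all rates equal $q$, this is the estimator of Räisä et al. (2024), with noise multiplier $q\sigma$.

The weight $B_i/q_i$ has mean 1 and variance $\tau_i^2=1/q_i-1$. Therefore $\tilde G$ has mean $\sum_ig_i$ and total covariance $\sigma^2I_d+\sum_i\tau_i^2g_ig_i^\top$.

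Let $\mathcal D$ be $\mathcal D'$ with one record added. Fix an iteration and a history, let $g$ be the gradient of the added record, and mark quantities computed on $\mathcal D'$ with a prime. With sums over the records of $\mathcal D'$, define
$$
K=\sigma^2I_d+\sum_i\tau_i'^2g_ig_i^\top,\qquad
\Delta=\sum_i(\tau_i^2-\tau_i'^2)g_ig_i^\top,\qquad
\Lambda=\sum_i|\tau_i^2-\tau_i'^2|\,g_ig_i^\top .
$$
Write $\|M\|_K=\|K^{-1/2}MK^{-1/2}\|_F$. The identity
$$
\Big\|\sum_i\lambda_ig_ig_i^\top\Big\|_K^2=\sum_{i,j}\lambda_i\lambda_j\,(g_i^\top K^{-1}g_j)^2 \tag{2}
$$
shows that $\|\Delta\|_K\le\|\Lambda\|_K$. Our central quantity is
$$
\mathcal I=\underbrace{g^\top K^{-1}g}_{\text{change of mean}}+\underbrace{\tfrac12\|\Delta\|_K^2}_{\text{change of variance}} . \tag{3}
$$
This is the Fisher information of a Gaussian with covariance $K$ whose mean moves in direction $g$ and whose covariance moves in direction $\Delta$.

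## 4 The Score of a Single Iteration

Approximating (1) by a Gaussian in total variation is too crude for our purposes: the error grows with the dimension and accumulates over iterations. Instead, we approximate the *score*, the derivative of the log-density along a path between the two datasets.

In this section, the noise is scaled to 1. Let
$$
Y=\sum_{i=1}^nB_ib_i+Z,\qquad \|b_i\|\le u\le1 .
$$
Put $X_0=Z$, $X_i=(B_i-q_i)b_i$ and $a_i=\sqrt{q_i(1-q_i)}\,b_i$. The centred output $\bar Y=\sum_{i=0}^nX_i$ has covariance $V=I_d+\sum_ia_ia_i^\top$. For a vector $w$ and a symmetric matrix $W$, define
$$
S(w,W)=\langle w,\bar Y\rangle+\tfrac12(Z^\top WZ-\operatorname{tr}W)+\sum_{0\le i<j\le n}X_i^\top WX_j,
$$
$$
N(w,W)^2=w^\top Vw+\tfrac12\|V^{1/2}WV^{1/2}\|_F^2 .
$$

**Lemma 4.1.** *For $S=S(w,W)$ and $N=N(w,W)$,*

1. $(1-u^2)N^2\le\|S\|_2^2\le N^2$,
2. $\|S\|_4\le CN$,
3. $\big\|S-\langle w,\bar Y\rangle-\tfrac12(\bar Y^\top W\bar Y-\operatorname{tr}WV)\big\|_2\le uN$.

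*Proof.* See Appendix A.2. ∎

We define the *symbol* of a square-integrable function $U$ of $(B,Z)$ as
$$
\xi\mapsto\mathbb E[Ue^{\langle\xi,Y\rangle}]\big/\mathbb E e^{\langle\xi,Y\rangle},\qquad \xi\in\mathbb R^d .
$$
Scores have explicit symbols, since the symbol of a score is the derivative of $\log\mathbb Ee^{\langle\xi,Y\rangle}$ along the path. Write $x_i=\langle b_i,\xi\rangle$ and $D_i=1-q_i+q_ie^{x_i}$.

**Theorem 4.2.** *Let $u\le c$. Suppose that a square-integrable function $\dot\ell(Y)$ has the symbol*
$$
\langle v,\xi\rangle+\sum_{l=1}^n\lambda_l\,x_l^2\,\frac{E_l(x_l)}{D_l}, \tag{4}
$$
*where $\lambda_l\ge0$, and each $E_l$ is entire, real on $\mathbb R$, and satisfies $|E_l(x)|\le e^{|x|}$. Let*
$$
\Gamma=\sum_l\lambda_lb_lb_l^\top,\qquad M=2\sum_l\lambda_lE_l(0)\,b_lb_l^\top,\qquad S=S(V^{-1}v,\,V^{-1}MV^{-1}).
$$
*Then*
$$
\big\|\dot\ell-\mathbb E[S\mid Y]\big\|_2\le Cu\big(\|V^{-1/2}v\|+\|\Gamma\|_V\big)+Cn^2\big(\|v\|+\operatorname{tr}\Gamma\big)e^{-c/u^2}.
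$$

*Proof.* The idea is that a small shift of $Y$ can be imitated by tilting the Bernoulli variables, if the Gaussian noise corrects for the size of their jumps. We share each shift between the noise and the records in proportion to their variances. The records' shares are orthogonal, so their errors do not add up coherently. The full proof is in Appendix A.3. ∎

By Lemma 4.1(3), the theorem says that $\dot\ell$ is close to the score of a Gaussian with covariance $V$, mean derivative $v$ and covariance derivative $M$.

## 5 Data-Dependent Rates in the Limit of Many Compositions

In the next theorem, the datasets, the sampler, the gradients and the parameters $n,d,q,\sigma$ may all depend on $T$.

**Theorem 5.1.** *Let $P$ and $Q$ be the distributions of the $T$ releases on $\mathcal D$ and $\mathcal D'$, in either order. Let $\mu>0$, and assume that*
$$
\frac{(q\sigma)^2}{\log(nT)}\to\infty\qquad\text{and}\qquad\|\Lambda\|_K=O(T^{-1/2}). \tag{5}
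$$

1. *If $T\mathcal I\le\mu^2+o(1)$, then $\limsup H_{e^\epsilon}(P,Q)\le\delta_\mu(\epsilon)$.*
2. *If $T\mathcal I\to\mu^2$, then $H_{e^\epsilon}(P,Q)\to\delta_\mu(\epsilon)$.*

*Proof.* Fix an iteration and a history. We verify the conditions of Lemma 2.1. After padding with zero gradients, we may assume that $\mathcal D'$ has records $1,\dots,n-1$ and that the added record is $n$. Let $u=1/(q\sigma)$, which tends to zero.

*The path.* For $\theta\in[0,1]$, give record $i<n$ the rate $1/r_i$ and the vector $b_i=r_ig_i/\sigma$, where $r_i=(1-\theta)/q_i'+\theta/q_i$. Give record $n$ the rate $q_n$ and the vector $b_n=\theta g/(q_n\sigma)$. Let $p_\theta$ be the density of the resulting $Y$. Then $p_0$ and $p_1$ are the densities of $\tilde G/\sigma$ on $\mathcal D'$ and $\mathcal D$, and
$$
\sigma^2V=K+\theta\Delta+\theta^2\tau_n^2gg^\top .
$$
Since $\|K^{-1/2}g\|\le1/\sigma$, we have
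$$
q_n^{-1}\|gg^\top\|_K=q_n^{-1}\|K^{-1/2}g\|^2\le u\sqrt{\mathcal I}=o(T^{-1/2}). \tag{6}
$$
Hence $(1-o(1))K\preceq\sigma^2V\preceq(1+o(1))K$, uniformly in $\theta$.

*The score.* For $0<\theta<1$, the score $\dot\ell_\theta=\partial_\theta\log p_\theta$ of this finite Gaussian mixture grows at most linearly, so it is square-integrable. Its symbol is $\sum_i\partial_\theta\log D_i$. Differentiation gives
$$
\partial_\theta\log D_i=\frac{\tau_i^2-\tau_i'^2}{r_i^2}\,\frac{x_i^2}{D_i}\int_0^1ze^{zx_i}\,\mathrm dz\qquad(i<n),
$$
$$
\partial_\theta\log D_n=\frac{\langle g,\xi\rangle}{\sigma}+\frac{q_n(1-q_n)}{\theta}\,\frac{x_n^2}{D_n}\int_0^1e^{zx_n}\,\mathrm dz .
$$
After absorbing signs into $E_i$, this has the form (4) with
$$
v=g/\sigma,\qquad\sigma^2\Gamma=\Lambda+\theta\tau_n^2gg^\top,\qquad\sigma^2M=\Delta+2\theta\tau_n^2gg^\top .
$$
The last term in Theorem 4.2 is at most $Cn^3e^{-c/u^2}$, which is $o(T^{-1/2})$ by (5). Conditional expectation contracts $L^2$ and $L^4$. Theorem 4.2, Lemma 4.1 and (6) therefore give $\dot\ell_\theta=U_\theta+R_\theta$, where, under $p_\theta$ and uniformly in $\theta$,
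$$
\|U_\theta\|_2\le\sqrt{\mathcal I}+o(T^{-1/2}),\qquad\|U_\theta\|_4=O(T^{-1/2}),\qquad\|R_\theta\|_2=o(T^{-1/2}). \tag{7}
$$

*Upper bound.* Since $2\partial_\theta\sqrt{p_\theta}=\dot\ell_\theta\sqrt{p_\theta}$, Minkowski's inequality gives, for every event $A$ and all $\theta_0,\theta_1$,
$$
2\big\|(\sqrt{p_{\theta_1}}-\sqrt{p_{\theta_0}})\mathbf 1_A\big\|_2\le\sup_{0<\theta<1}\|\dot\ell_\theta\mathbf 1_A\|_{L^2(p_\theta)} . \tag{8}
$$
Taking $A=\mathbb R^d$ shows that $4\,\mathbb E_t\omega_t^2\le\mathcal I+o(1/T)$.

Next take $A=\{|\omega_t|>\eta\}$. By Markov's inequality, $A$ has probability $O(1/T)$ at one end of the path. All Hellinger distances along the path are $O(T^{-1/2})$, so $A$ has probability $O(1/T)$ under every $p_\theta$. By (7) and Hölder's inequality, the right side of (8) is then $o(T^{-1/2})$. This is the tail condition of Lemma 2.1, and the first claim follows.

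*Lower bound.* Let $y$ be $\tilde G$ minus its mean on $\mathcal D'$, let $W=K^{-1}\Delta K^{-1}$, and put
$$
f=\langle K^{-1}g,y\rangle+\tfrac12(y^\top Wy-\operatorname{tr}WK).
$$
The mean of $f$ is $0$ on $\mathcal D'$. On $\mathcal D$ it is $\mathcal I+g^\top Wg/(2q_n)$, which is $\mathcal I+o(1/T)$ by (6).

Recentring $y$ on $\mathcal D$ adds $Wg$ to the linear coefficient, and $\|K^{1/2}Wg\|=O(1/T)$. Parts 1 and 3 of Lemma 4.1 thus give $\mathbb Ef^2=\mathcal I+o(1/T)$ on both datasets. By the Cauchy–Schwarz inequality,
$$
\mathcal I+o(1/T)=\int f\,(p_1-p_0)\le\|\sqrt{p_1}-\sqrt{p_0}\|_2\,\big(\|f\|_{L^2(p_0)}+\|f\|_{L^2(p_1)}\big).
$$
If $T\mathcal I\to\mu^2$, this and the upper bound give $4T\,\mathbb E_t\omega_t^2\to\mu^2$, which proves the second claim. ∎

## 6 Worst-Case Effective Noise

Fix $q\in(0,1)$, $\epsilon\ge0$ and $\delta\in(0,1)$, and let $\mu$ solve $\delta_\mu(\epsilon)=\delta$. Assume that $\log n=o(T)$.

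For a class of samplers with minimum rate $q$, let $\sigma_*$ be the infimum of the $\sigma$ for which every sampler in the class is $(\epsilon,\delta)$-DP over $T$ iterations, for all gradients and all $d$. The sensitivity bounds below must hold for all neighbouring datasets and all histories, with sums over the common records. The bounds $h$ and $s$ may depend on $T$.

**Theorem 6.1.** *For the class of samplers with $\sum_i(\tau_i-\tau_i')^2\le h^2$,*
$$
\limsup\frac{\sigma_*^2}{(1+h^2/2)\,\sigma_{\rm full}^2}\le1 .
$$
*If $n/(T(1+h^2))\to\infty$, the ratio tends to 1, even when all records must share one rate.*

*Proof.* Let $h_i=|\tau_i-\tau_i'|$, so that $|\tau_i^2-\tau_i'^2|\le2\tau_i'h_i+h_i^2$. By (2) and the inequality $2\tau_i'h_i\tau_j'h_j\le h_i^2\tau_j'^2+h_j^2\tau_i'^2$,
$$
\Big\|\sum_i\tau_i'h_i\,g_ig_i^\top\Big\|_K^2\le\sum_ih_i^2\,g_i^\top K^{-1}(K-\sigma^2I_d)K^{-1}g_i\le\frac{h^2}{4\sigma^2}.
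$$
The last step uses $(z-\sigma^2)/z^2\le1/(4\sigma^2)$ for $z>0$. It follows that
$$
\|\Lambda\|_K\le\frac h\sigma+\frac{h^2}{\sigma^2},\qquad\mathcal I\le\frac{1+\frac12h^2(1+h/\sigma)^2}{\sigma^2}.
$$
Set $\sigma^2=\kappa(1+h^2/2)\sigma_{\rm full}^2$ for a fixed $\kappa>0$. Then $h/\sigma=O(T^{-1/2})$, condition (5) holds, and $T\mathcal I\le\mu^2/\kappa+o(1)$. Theorem 5.1 applies to every sequence of samplers, gradients and neighbouring datasets. For $\kappa>1$, the whole class is therefore $(\epsilon,\delta)$-DP for large $T$.

For the lower bound, take $\kappa<1$ and let $\tau_0^2=1/q-1$. Consider the sampler that gives every record $\tau_i=\tau_0-h/\sqrt n$ when a distinguished record is present, and $\tau_i=\tau_0$ otherwise. It belongs to the class for large $T$.

Let $\mathcal D'$ consist of $m=\lfloor(n-1)/k\rfloor$ groups of $k=\lceil\sigma^2/\tau_0^2\rceil$ records, and let $\mathcal D$ also contain the distinguished record. Both $k$ and $m$ tend to infinity. In every iteration, records in group $j$ have the basis vector $e_j$ as their gradient, and the distinguished record has $e_{m+1}$. Then $g^\top K^{-1}g=1/\sigma^2$ and
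$$
\|\Delta\|_K^2=\|\Lambda\|_K^2=(1+o(1))\,m\Big(\frac{2k\tau_0h/\sqrt n}{2\sigma^2}\Big)^2=(1+o(1))\frac{h^2}{\sigma^2}.
$$
Thus $T\mathcal I\to\mu^2/\kappa>\mu^2$, and privacy fails for large $T$ by Theorem 5.1. The example is non-adaptive, so by post-processing it also fails for every smaller $\sigma$. ∎

In this worst case, the subsampling variance equals the effective noise variance in each group's direction. Smaller groups would be hidden by the noise, and larger groups by their own variance.

When only a few records are affected, much larger changes are free.

**Theorem 6.2.** *Let $0\le s\le(n-1)(1-q)/q$. For the class of samplers with $\sum_i|1/q_i-1/q_i'|\le s$,*
$$
\sigma_*^2=(1+o(1))\,\frac{1+\sqrt{1+2s^2/\sigma_{\rm full}^2}}{2}\;\sigma_{\rm full}^2 .
$$
*In particular, $\sigma_*/\sigma_{\rm full}\to1$ if and only if $s=o(\sqrt T)$.*

*Proof.* We have $\|\Lambda\|_K\le\operatorname{tr}\Lambda/\sigma^2\le s/\sigma^2$, so
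$$
\mathcal I\le\frac1{\sigma^2}+\frac{s^2}{2\sigma^4}. \tag{9}
$$
The claimed variance is the value of $\sigma^2$ at which the right side equals $\mu^2/T$. Multiply this value by a fixed $\kappa>0$. Then (5) holds, and $T$ times the right side of (9) lies between $\mu^2/\kappa$ and $\mu^2/\kappa^2$. For $\kappa>1$, Theorem 5.1 gives the upper bound as before.

For $\kappa<1$, take $d=1$, all gradients equal to 1, and $n-1$ records in $\mathcal D'$. Use the common inverse rate $1+s/(n-1)$ when a distinguished record is present, and 1 otherwise. Then $K=\sigma^2$ and $\Delta=s$, so (9) is an equality. Every subsequence has a further subsequence on which $T\mathcal I$ converges to a limit greater than $\mu^2$. Theorem 5.1 and post-processing give the lower bound. ∎

If one record can change the rates of at most $k$ others, then $s\le k/q$. Such changes are free exactly when $k=o(\sqrt T)$. The largest permitted $s$ places no restriction on the sampler, so the theorem also gives the cost of choosing the rates arbitrarily.

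### 6.1 Examples

In the following rules, the score or class of a record may depend on that record and on the history. Each rule has bounded $s$, so it asymptotically needs no more effective noise than full-batch training.

- **Hard example mining.** Rank the records by decreasing score, breaking ties by label, and let $1/q_i$ be a fixed monotone function of the rank. A new record moves a final segment of the ranking by one place. The sum telescopes, so $s\le1/q$.
- **Down-sampling duplicates.** Give the rate $\max\{q,1/k\}$ to the records in a class of size $k$. A new record changes fewer than $1/q$ inverse rates, each by at most 1, so $s\le1/q$.
- **Normalised importance sampling.** For scores $z_i\in[1,L]$ and a target batch size $b$, clip $bz_i/\sum_jz_j$ to $[q,1]$. No rate changes unless $|\mathcal D'|<bL/q$, and each inverse rate changes by at most $L/b$. Hence $s\le L^2/q$.

**Limitations.** Theorems 5.1, 6.1 and 6.2 are asymptotic for fixed $(\epsilon,\delta)$, and do not provide a numerical accountant for a given $T$. Records must be sampled independently given the rates. The rates may depend on the dataset and on earlier releases, but not on the earlier secret batches.

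## 7 Discussion

Unbiasedness is essential. Suppose that the weights stay at $1/q$ while one record doubles the rates of a fixed number $k$ of others, with all gradients equal to 1. The mean of each release then moves by $k+1$, and the sum of the releases forces $\sigma\ge(k+1-o(1))\sigma_{\rm full}$. With inverse-probability weights, the same change is free.

Small changes to a shared batch size can nevertheless be expensive. If one record changes a common rate near $q$ by a small relative amount $\rho$, the factor in Theorem 6.1 is, to leading order,
$$
1+\frac{n\rho^2}{8q(1-q)} .
$$
A rule with $\rho=O(1/n)$ is therefore free. In contrast, for $n=10^6$ and $q=0.01$, the limiting formula exceeds 2 if one record can move the expected batch size from 10,000 to 10,003.

Theorem 5.1 is also informative for ordinary DP-SGD, where $\Delta=0$. For a given pair of datasets, privacy is then governed by $Tg^\top K^{-1}g$. Once the noise multiplier is much larger than $\sqrt{\log(nT)}$, subsampling variance protects a record as well as injected noise does. This does not improve worst-case accounting, because the other gradients may vanish.

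## 8 Conclusion

We asked whether the subsampling rates of DP-SGD can be chosen by looking at the private data. For unbiased estimators with stable rates, we showed that the rates leak only through the total gradient covariance, and we found the exact asymptotic price of this leak under two notions of sensitivity. The variance decomposition of Räisä et al. (2024), introduced to explain utility, thus also determines privacy. Finite-$T$ accountants and samplers with secret state are natural next steps.

## A Missing Proofs

### A.1 Proof of Lemma 2.1

We begin with the second claim. We use only the tail condition, $\mathbb E_t\omega_t^2=O(1/T)$ and $\sum_t\mathbb E_t\omega_t^2\to\mu^2/4$.

Since $\mathbb E_t(1+\omega_t)^2=1$, we have $2\mathbb E_t\omega_t=-\mathbb E_t\omega_t^2$. The martingale differences $2(\omega_t-\mathbb E_t\omega_t)$ satisfy the conditional Lindeberg condition, and their conditional variances sum to $\mu^2+o(1)$. Their sum therefore converges in distribution to $\mathcal N(0,\mu^2)$ (Hall and Heyde, 1980, Corollary 3.1).

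The tail condition also gives $\max_t|\omega_t|\to0$ in probability. The sum $\sum_t\omega_t^2\mathbf 1\{|\omega_t|\le\eta\}$ minus its compensator has variance $O(\eta^2)$. As $\eta$ is arbitrary, $\sum_t\omega_t^2\to\mu^2/4$ in probability. Under $Q$, it follows that
$$
\log\frac{\mathrm dP}{\mathrm dQ}=2\sum_t\log(1+\omega_t)=2\sum_t\omega_t-\sum_t\omega_t^2+o_Q(1)
$$
converges in distribution to $\mathcal N(-\mu^2/2,\mu^2)$. The claim follows because $H_{e^\epsilon}(P,Q)=1-\mathbb E_Q\min\{\mathrm dP/\mathrm dQ,e^\epsilon\}$.

For the first claim, fix $\mu_+>\mu$. After each iteration, add a release that is $\mathcal N(c_t,1)$ under $P$ and $\mathcal N(0,1)$ under $Q$. Its squared Hellinger distance is $2-2e^{-c_t^2/8}$. For large $T$, we can choose $c_t=O(T^{-1/2})$ from the history so that the two squared distances sum to $\mu_+^2/(4T)$.

The added releases have $\mathbb E\omega^4=O(T^{-2})$, so they satisfy the tail condition. By the argument above, the divergence of the extended transcript tends to $\delta_{\mu_+}(\epsilon)$. Deleting the added releases is post-processing. Letting $\mu_+\downarrow\mu$ finishes the proof. ∎

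### A.2 Proof of Lemma 4.1

Since $V\succeq I_d$ and $V\succeq\sum_ia_ia_i^\top$,
$$
\sum_i\|Wa_i\|^2\le\|V^{1/2}WV^{1/2}\|_F^2\le2N^2 . \tag{10}
$$
The terms defining $S$ are orthogonal, which gives
$$
\|S\|_2^2=N^2-\tfrac12\sum_i(a_i^\top Wa_i)^2 .
$$
Part 1 follows from (10) and $\|a_i\|\le u$.

Up to sign, the difference in part 3 is
$$
\tfrac12\sum_i\big((B_i-q_i)^2-q_i(1-q_i)\big)\,b_i^\top Wb_i .
$$
As $\operatorname{Var}((B_i-q_i)^2)\le q_i(1-q_i)$, its variance is at most $\frac14\sum_i(a_i^\top Wb_i)^2\le u^2N^2$.

For part 2, let $\tilde X_i=V^{-1/2}X_i$. These vectors are independent and centred, and their covariances sum to $I_d$. Moreover, $\tilde X_0$ is Gaussian and $\|\tilde X_i\|\le1$ for $i\ge1$. For any matrix $L$ and index set $J$, expanding the fourth power gives
$$
\mathbb E\Big\|L\sum_{i\in J}\tilde X_i\Big\|^4\le3\Big(\sum_i\mathbb E\|L\tilde X_i\|^2\Big)^2+\sum_i\mathbb E\|L\tilde X_i\|^4\le7\|L\|_F^4 . \tag{11}
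$$
This bounds the linear term of $S$. The Gaussian quadratic term has $L^4$ norm at most $C\|W\|_F\le CN$, as one sees by diagonalising $W$. Finally, for a uniformly random subset $J\subseteq\{0,\dots,n\}$,
$$
\sum_{i<j}X_i^\top WX_j=2\,\mathbb E_J\Big[\Big(\sum_{i\in J}\tilde X_i\Big)^\top V^{1/2}WV^{1/2}\Big(\sum_{j\notin J}\tilde X_j\Big)\Big].
$$
For each $J$, the two sums are independent. Applying (11) to one and then the other bounds the $L^4$ norm by $CN$. ∎

### A.3 Proof of Theorem 4.2

By uniqueness of Laplace transforms, the symbol of $U$ determines $\mathbb E[U\mid Y]$. For a symbol $f$, we can therefore define $\|f\|_*=\|\mathbb E[U\mid Y]\|_2$, using any $U$ with that symbol. This is a norm, and $\|f\|_*\le\|U\|_2$. We must bound the $\|\cdot\|_*$-distance between (4) and the symbol of $S$.

**Step 1: Two ways to bound a symbol.** Let $\zeta\in\mathbb C^d$ be a standard complex Gaussian vector, with $\mathbb E|\zeta_j|^2=1$. For an entire function $F$, let $\|F\|_{\mathcal B}^2=\mathbb E|F(\zeta)|^2$.

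The symbol of a function $U(Z)$ of the noise alone is $\mathbb EU(Z+\xi)$. This map is an isometry from $L^2(\mathcal N(0,I_d))$ onto the entire functions with finite $\|\cdot\|_{\mathcal B}$ (Bargmann, 1961). It sends Hermite polynomials to monomials. For a tensor $\mathcal T$ of order $m$,
$$
\|\langle\mathcal T,\xi^{\otimes m}\rangle\|_{\mathcal B}\le\sqrt{m!}\,\|\mathcal T\|_F . \tag{12}
$$

Let $\chi_i=(B_i-q_i)/\sqrt{q_i(1-q_i)}$, with $\chi_i=0$ if $q_i=1$. Then $X_i=\chi_ia_i$, and the symbol of $\chi_i$ is
$$
m_i=\sqrt{q_i(1-q_i)}\;\frac{e^{x_i}-1}{D_i}.
$$
Symbols of functions of different coordinates of $(B_1,\dots,B_n,Z)$ multiply. The variables $U_A(Z)\prod_{i\in A}\chi_i$ are orthogonal for distinct $A\subseteq[n]$. Hence
$$
\Big\|\sum_AF_A\prod_{i\in A}m_i\Big\|_*^2\le\sum_A\|F_A\|_{\mathcal B}^2 . \tag{13}
$$

With $x_J=\sum_{i\in J}x_i$, we also have
$$
\Big\|\frac F{\prod_{i\in A}D_i}\Big\|_*\le\max_{J\subseteq A}\|Fe^{-x_J}\|_{\mathcal B}. \tag{14}
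$$
To see this, let $U_J(Z)$ have the symbol $Fe^{-x_J}$. Let $U$ equal $U_J(Z)$ on the event that the sampled members of $A$ are exactly $J$. The indicator of this event has the symbol $\Pr(J)e^{x_J}/\prod_{i\in A}D_i$. Summing over $J$ shows that $U$ has the symbol on the left of (14).

**Step 2: Truncation.** Define
$$
\rho_l=\frac{E_l(x_l)}{D_l},\qquad\psi_i=\frac{x_i}{e^{x_i}-1}+q_ix_i,\qquad y_i=\langle a_i,\xi\rangle .
$$
The key identity is
$$
y_i=m_i\psi_i .
$$
On the complex disc $|x|\le1/2$, both $\rho_l$ and $\psi_i$ are analytic and bounded by 5. Their Taylor coefficients of order $\alpha$ at zero, $\rho_{l\alpha}$ and $\psi_{i\alpha}$, are thus at most $5\cdot2^\alpha$ in absolute value. Also, $\rho_{l0}=E_l(0)$ and $\psi_{i0}=1$.

Let $k=\lfloor10^{-4}u^{-2}\rfloor$, which is at least 1 for small $u$. Let $\tilde\rho_l$ and $\tilde\psi_i$ be the Taylor polynomials of degree $k$, and put $\tilde y_i=m_i\tilde\psi_i$. The remainders
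$$
D_l(\rho_l-\tilde\rho_l)\qquad\text{and}\qquad D_i(y_i-\tilde y_i)
$$
are entire functions of one variable $x$, bounded by $Ce^{|x|}(4|x|)^{k+1}$. For $|x|\le1/4$, this follows by summing the Taylor tail. For $|x|>1/4$, it follows by bounding the two terms separately.

At $\xi=\zeta$, we have $\|x_i^\alpha\|_{16}\le(4u\sqrt\alpha)^\alpha$ for $\alpha\ge1$, and $\|e^{|x_i|}\|_{16}\le C$. By the choice of $k$, the remainders have $L^8$ norm at most $C2^{-k}\le Ce^{-c/u^2}$. The functions $\tilde\rho_l$, $y_i$, $D_i\tilde y_i$ and $e^{-x_J}$ with $|J|\le2$ have $L^8$ norm at most $C$. Any linear form $\langle w,\zeta\rangle$ has $L^8$ norm at most $C\|w\|$.

**Step 3: Sharing the shifts.** Put $\eta_0=\xi$ and $\eta_i=a_iy_i$, so that $V\xi=\sum_{i=0}^n\eta_i$. Let $w=V^{-1}v$ and $c_l=V^{-1}b_l$. Then (4) equals
$$
\sum_{i=0}^n\langle w,\eta_i\rangle+\sum_{i,j=0}^n\sum_{l=1}^n\lambda_l\langle c_l,\eta_i\rangle\langle c_l,\eta_j\rangle\rho_l . \tag{15}
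$$
In each term, first replace $\rho_l$ by $\tilde\rho_l$. Then, one at a time, replace each $y_i$ by $\tilde y_i$. In a term with $i=j\ge1$, replace only one of the two factors.

Each replacement changes the term by $F/\prod_{i\in A}D_i$ for a set $A$ of at most two distinct indices. Here $F$ is a scalar multiple of one remainder and at most two of the other functions listed in Step 2. We apply (14) and Hölder's inequality, using $\|w\|\le\|v\|$ and $\|c_l\|\le\|b_l\|$. The total change in $\|\cdot\|_*$ is at most
$$
Cn^2\Big(\|v\|+\sum_l\lambda_l\|b_l\|^2\Big)e^{-c/u^2},
$$
which is the second error term of the theorem.

**Step 4: The higher-order terms.** Expand the Taylor polynomials in the modified (15). In the linear part, the terms of order $\beta$ are $\sum_{i\ge1}\langle w,a_i\rangle m_i\psi_{i\beta}x_i^\beta$. By (12) and (13), their norm is at most
$$
C\sqrt{\beta!}\,(2u)^\beta\,\|V^{-1/2}v\| . \tag{16}
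$$

For the quadratic part, let $L_0=I_d$ and $L_i=a_i^\top$, so that $\sum_{i=0}^nL_i^\top L_i=V$. Define the tensors
$$
\mathcal T^\alpha_{ij}=\sum_l\lambda_l\rho_{l\alpha}\,(L_ic_l)\otimes(L_jc_l)\otimes b_l^{\otimes\alpha}.
$$
As in (2),
$$
\sum_{i,j=0}^n\|\mathcal T_{ij}^\alpha\|_F^2=\sum_{l,l'}\lambda_l\lambda_{l'}\rho_{l\alpha}\rho_{l'\alpha}\,(b_l^\top V^{-1}b_{l'})^2\langle b_l,b_{l'}\rangle^\alpha\le25\,(2u)^{2\alpha}\|\Gamma\|_V^2 . \tag{17}
$$

Fix the orders $\alpha,\beta,\gamma$ taken from $\tilde\rho_l,\tilde\psi_i,\tilde\psi_j$, where an absent factor has order zero. Let $r=\alpha+\beta+\gamma$. After summing over $l$, the $(i,j)$ term is the product of the $m$'s indexed by $A=\{i,j\}\setminus\{0\}$ and a homogeneous polynomial of degree at most $r+2$.

The tensor of this polynomial has norm at most $C(2u)^{\beta+\gamma}\|\mathcal T_{ij}^\alpha\|_F$. When $i=j\ge1$, the unreplaced $y_i$ contributes a further factor $\|a_i\|\le u$. Each set $A$ arises from at most three pairs $(i,j)$. By (12), (13) and (17), the terms with these orders have total norm at most
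$$
C\sqrt{(r+2)!}\,(2u)^r\,\|\Gamma\|_V . \tag{18}
$$
The same argument bounds the terms with $r=0$ and $i=j\ge1$ by $Cu\|\Gamma\|_V$.

There are at most $(r+1)^2$ triples of orders with sum $r$. For $1\le r\le3k$, consecutive terms of $(r+1)^2\sqrt{(r+2)!}\,(2u)^r$ have ratio at most $1/2$. Summing (16) over $\beta\ge1$ and (18) over all triples with $r\ge1$ thus gives
$$
Cu\big(\|V^{-1/2}v\|+\|\Gamma\|_V\big),
$$
which is the first error term.

**Step 5: The remaining terms.** Let $W=V^{-1}MV^{-1}=2\sum_l\lambda_lE_l(0)c_lc_l^\top$. What remains of (15) is
$$
\Big\langle w,\ \xi+\sum_im_ia_i\Big\rangle+\tfrac12\xi^\top W\xi+\sum_im_i\,a_i^\top W\xi+\sum_{1\le i<j\le n}m_im_j\,a_i^\top Wa_j .
$$
This is exactly the symbol of $S(w,W)$, which completes the proof. ∎
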